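\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Job-Independent Precedence of Machines for Energy-Efficient
Scheduling:\\ Orders, Bounds, and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether machines with different speeds, working powers and idle
powers can be ranked, without knowing the jobs, so that for every $r$
the first $r$ machines allow a schedule of nearly as little energy as
the best $r$ machines. We work in the model of Agrawal and Rao, in which
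all machines stay on until the last job ends, and assume that working
power is at least idle power. The order proposed for that model can lose
a factor of $r$. We give an order that loses a factor of at most $2$ for
independent jobs and for preemptive jobs with precedence constraints,
and at most $19$ for non-divisible jobs with precedence constraints. The
factor $2$ is optimal if jobs may be required to use different machines.
Without such requirements, no order beats $1+1/\sqrt2$ for non-divisible
jobs. If the first $Kr$ machines may be used and the order may depend on
$K$, the optimal factor for independent non-divisible jobs is
$1+\Theta(1/K)$.
\end{abstract}

\section{Introduction}

The operator of a large system often has to decide which machines to put
into service before knowing what they will run. The simplest tool for
this is a ranked list: when $r$ machines can be staffed, licensed or
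reserved, the first $r$ on the list are taken. If only the makespan
matters, the list should be sorted by speed. If energy matters, the
right list is less clear. A fast machine shortens the time for which the
whole system draws idle power, but it may spend more energy on each unit
of its own work.

Agrawal and Rao~\cite{AR} call such a list the \emph{precedence of
machines}. They propose an order that depends only on speeds and power
ratings, and state that a best working set of $r$ machines consists of
the first $r$ in that order~\cite[Corollary~4.12]{AR}. They add, at the
end of their Section~4, that one order serves divisible jobs,
non-divisible jobs and jobs with precedence constraints alike. This is
true when all speeds are equal. When speeds differ, we show that their
order can lose a factor of $r$, and that no order is exactly right.

The question behind their statement remains. \emph{Is there an order of
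the machines whose every prefix is a nearly best working set of its
size, whatever the jobs are?} A prefix must compete with a set of
machines chosen with full knowledge of both $r$ and the jobs, so it is
not evident that the loss can be bounded at all.

We show that it can, by a simple rule. Let machine $i$ have speed
$\upsilon_i$, working power $\mu_i$ and idle power $\gamma_i\le\mu_i$,
and let $\Gamma>0$ be the total idle power. Repeatedly append the
unranked machine that minimizes
\[
 \max\Big\{\frac{\Gamma}{\upsilon_i},\
 \beta+\frac{\mu_i-\gamma_i}{\upsilon_i}\Big\},
\]
where $\beta$ is the sum of $(\mu_j-\gamma_j)/\upsilon_j$ over the
machines already ranked. We call the result the \emph{balanced order}.
For $m$ machines it can be computed in $\mathcal{O}(m\log m)$ time. Our
results fall into four classes.

\begin{enumerate}
\item \emph{Independent jobs, divisible or non-divisible}:\\
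The first $r$ machines of the balanced order are within a factor of $2$
of the best $r$ machines (Section~\ref{sec:indep}). This remains true if
some pairs of jobs may not share a machine, and then $2$ is the best
factor that any order can guarantee. Without such pairs, no order beats
$3/2$ for divisible jobs or $1+1/\sqrt2\approx1.707$ for non-divisible
jobs (Section~\ref{sec:lower}).

\item \emph{Preemptive jobs with precedence constraints}:\\
The same order is again within a factor of $2$
(Section~\ref{sec:indep}).

\item \emph{Non-divisible jobs with precedence constraints}:\\
The same order is within a factor of $8+4e<19$, for arbitrary precedence
constraints and any number of distinct speeds (Section~\ref{sec:prec}).

\item \emph{Larger working sets}:\\
For each integer $K\ge1$ there is an order, depending on $K$, whose
first $Kr$ machines are within a factor of $1+48/K$ of the best $r$
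machines for the jobs in the first two classes
(Section~\ref{sec:larger}). No order beats $1+1/(8K+4)$, even for two
independent non-divisible jobs (Section~\ref{sec:lower}).
\end{enumerate}

These results compare the best schedules on two sets of machines. They
do not remove the difficulty of finding a good schedule on a given set.
The proofs are constructive, however: they convert any schedule on any
$r$ machines into a schedule on the prefix. We do not determine the
exact best factor for $K=1$ except when jobs may be forbidden to share
machines.

Section~\ref{sec:rw} reviews related work, and Section~\ref{sec:model}
sets up the model. Section~\ref{sec:order} develops the balanced order.
Section~\ref{sec:alg} shows how to compute it and derives the bounds for
each class of jobs. Section~\ref{sec:lower} gives the lower bounds.

\section{Related Work}
\label{sec:rw}

The model and the notion of machine precedence are those of Agrawal and
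Rao~\cite{AR}. Their energy objective is a weighted sum of the makespan
and a linear assignment cost. Shmoys and Tardos approximate these two
quantities together on unrelated machines~\cite{ST}. Khuller \emph{et
al.} choose which machines to activate under a budget~\cite{KLS}, and
Kones and Levin give approximation schemes for a general load balancing
problem with activation costs~\cite{KL}. In these works the choice of
machines depends on the jobs. Stein and Zhong~\cite{SZ} and Eberle
\emph{et al.}~\cite{Eberle} consider the reverse of our situation, in
which jobs are grouped before the machines are known.

Orders whose prefixes are all nearly optimal are studied in incremental
optimization, for example by Mettu and Plaxton~\cite{MP} and by Lin
\emph{et al.}~\cite{Lin}. The closest general result is due to Bernstein
\emph{et al.}~\cite{BDGH}. They obtain a ratio of
$(3+\sqrt5)/2\approx2.618$ for maximizing a monotone set function $f$
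that is \emph{accountable}, meaning that every non-empty set $S$ has an
element whose removal loses at most $f(S)/|S|$. For divisible jobs, the
work done per unit of energy is such a function, so their theorem
applies to that class. The general theory cannot give our factor of $2$,
since Disser \emph{et al.} prove a lower bound of $2.246$ for
it~\cite{DKSW}. Better ratios are known for submodular
functions~\cite{Bien}, but work per unit of energy is not submodular.
These results also concern one objective known in advance. With
non-divisible jobs, each set of jobs defines a different objective, and
our order must serve all of them. We know of no earlier bound for this
problem.

Our rule uses the break-even idea of the ski rental
problem~\cite{KMRS}. Irani \emph{et al.} extend that idea to devices
with several power states~\cite{ISG}, and Albers and Quedenfeld use it
to switch heterogeneous servers on and off over time~\cite{AQ}. The
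lower bound of $2$ in Section~\ref{sec:lower} is the ski rental
argument, with positions in the order taking the place of days.

We borrow three other tools. The first is the classical fact that the
set of cells filled by linear probing does not depend on the order of
insertion~\cite[Section~6.4]{Knuth}. The second is list scheduling under
a resource constraint~\cite{Graham,GG}. The third is the standard
trimming of intervals to dyadic ones, used for instance by Bender
\emph{et al.}~\cite{Bender}. We prove what we need of each.

\section{System Model}
\label{sec:model}

There are $m$ machines. Machine $i$ has speed $\upsilon_i>0$, working
power $\mu_i$ and idle power $\gamma_i$. Each job $p$ of a finite set
$\cP$ has a weight $\psi_p>0$, which is the amount of work it requires.
We make the following assumptions.

\begin{enumerate}
\item Every machine satisfies $\mu_i\ge\gamma_i\ge0$, and
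$\Gamma=\sum_i\gamma_i$ is positive.
\item All $m$ machines, whether or not they receive work, stay on from
time $0$ until the last job ends.
\item Moving a job between machines takes no time and no energy.
\end{enumerate}

Put
\[
 a_i=\frac{\Gamma}{\upsilon_i},\qquad
 b_i=\frac{\mu_i-\gamma_i}{\upsilon_i},\qquad
 d_i=\frac{b_i}{a_i}.
\]
A schedule of makespan $T$ that gives work $w_i$ to machine $i$ uses
energy
\begin{equation}
 E=A+B,\qquad\text{where } A=\Gamma T,\quad B=\sum_i b_iw_i;
\label{eq:energy}
\end{equation}
see~\cite[(3.4)]{AR}. We choose the unit of time so that $\Gamma=1$.
Then $A$ is the makespan, work $w$ takes time $a_iw$ on machine $i$, and
a working machine adds to $B$ at rate $d_i$. We describe a machine by
its pair $(a_i,b_i)$. Any pairs with $a_i>0$ and $b_i\ge0$ can occur:
take $\gamma_i=1/m$, $\upsilon_i=1/a_i$ and $\mu_i=1/m+d_i$.

We consider three classes of jobs.

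\begin{enumerate}
\item \emph{Independent jobs}:\\
A divisible job may be split freely among machines. A non-divisible job
runs on one machine without interruption. Where stated, some pairs of
non-divisible jobs are \emph{incompatible} and must use different
machines.
\item \emph{Preemptive jobs with precedence constraints}:\\
A job may be interrupted and moved finitely often, but runs on only one
machine at a time. It cannot start until its predecessors have ended.
\item \emph{Non-divisible jobs with precedence constraints}:\\
These are as in the previous class, but cannot be interrupted or moved.
\end{enumerate}

For a set $S$ of machines, let $E(S,\cP)$ be the infimum of the energies
of the schedules that give work only to $S$, and let
$E^*_r(\cP)=\min_{|S|\le r}E(S,\cP)$. Given an order of the machines,
let $\R_k$ be the set of its first $\min(k,m)$ machines. The order has
\emph{ratio} $\rho$ for a class of jobs if
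\[
 E(\R_r,\cP)\le\rho\,E^*_r(\cP)
\]
for every $r\in\{1,\dots,m\}$ and every $\cP$ in the class. A schedule
on $\R_r$ need not use all of $\R_r$.

A \emph{load} on $S$ is a vector $(w_x)_{x\in S}$ of positive amounts of
work. Its energy is $A+B$, where $A=\max_x a_xw_x$ and
$B=\sum_x b_xw_x$. A \emph{transfer} of the load into a set $R$ is an
injection $\pi:S\to R$, which hands all the work of $x$ to $\pi(x)$. We
write
\[
 A_\pi=\max_{x\in S} a_{\pi(x)}w_x,\qquad
 B_\pi=\sum_{x\in S} b_{\pi(x)}w_x.
\]
Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$a_i$ & Time per unit of work on machine $i$\\
$b_i$ & Energy above idle per unit of work on machine $i$\\
$d_i$ & Power above idle of machine $i$\\
$b(X)$ & $\sum_{x\in X}b_x$\\
$\R_r$ & First $r$ machines of the order\\
$E^*_r$ & Least energy with at most $r$ machines given work\\
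$\beta_j,\ H_j$ & $b_1+\dots+b_j$ and $\max\{a_j,\beta_j\}$
 (Section~\ref{sec:diff})\\
$h(x),\ U(X)$ & First slot tried by $x$, and slots filled by $X$
 (Section~\ref{sec:diff})\\
\bottomrule
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\section{Precedence of Machines}
\label{sec:order}

We first dispose of identical speeds, where there is an exact answer.
We then turn to different speeds and prove the transfer theorem on which
the factor of $2$ rests.

\subsection{Systems with Identical Speed Machines}

Suppose all $a_i$ are equal, and index the machines by non-decreasing
$b_i$. Given a schedule on $S$, move the jobs of the $j$th
lowest-indexed machine of $S$ to machine $j$. No start or end time
changes, and $B$ does not increase. This order therefore has ratio $1$
for every class, in agreement with~\cite[Lemma~4.3]{AR}.

\subsection{Systems with Different Speed Machines}
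\label{sec:diff}

In our notation, the order of~\cite{AR} begins with a machine minimizing
$a_i+b_i$ and continues by non-decreasing $b_i$.

\begin{proposition}
\label{prop:old}
For each $r$, the supremum of $E(\R_r,\cP)/E^*_r(\cP)$ for the order
of~\cite{AR}, over all systems and all sets of independent jobs without
incompatibilities, is exactly $r$. This holds both for divisible and for
non-divisible jobs.
\end{proposition}

\begin{proof}
Moving a load on at most $r$ machines entirely to the first machine
gives energy at most $\sum_x w_x(a_x+b_x)\le rA+B$. This proves the
upper bound.

For the lower bound, let $0<\delta<1/2$. Take $r$ machines $(1,\delta)$,
another $r-1$ machines $(1/\delta,0)$, and $r$ jobs of weight $1$. The
machines of the first kind give energy $1+r\delta$. The prefix $\R_r$
has one machine of the first kind and all those of the second, so its
makespan is at least $r/(1+(r-1)\delta)$. Let $\delta\to0$.
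\end{proof}

From now on the machines are indexed $1,\dots,m$ in the balanced order.
That is, with $\beta_0=0$ and $\beta_j=b_1+\dots+b_j$, machine $j$ is
chosen so that
\begin{equation}
 H_j:=\max\{a_j,\beta_j\}\ \le\ \max\{a_x,\ \beta_{j-1}+b_x\}
 \qquad\text{for all } x\ge j.
\label{eq:rule}
\end{equation}
Ties are broken arbitrarily. For a machine $x$, define
\[
 h(x)=\min\big(\{x\}\cup\{j:\beta_j>a_x\}\big).
\]
The first lemma says that once the running sum $\beta_j$ has passed
$a_x$, machine $x$ is overtaken only by machines that are no more
expensive.

\begin{lemma}
\label{lem:basic}
The sequence $H_1,\dots,H_m$ is non-decreasing, and for every machine
$x$:
\begin{enumerate}
\item[(i)] $\beta_{h(x)-1}\le a_x\le H_{h(x)}$;
\item[(ii)] $b_j\le b_x$ whenever $h(x)\le j\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $x=j+1$ in~\eqref{eq:rule} gives $H_j\le H_{j+1}$. The first
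inequality of (i) follows from the minimality of $h(x)$. The second
holds because $h(x)=x$ or $\beta_{h(x)}>a_x$.

Part (ii) is trivial for $j=x$. If $h(x)\le j<x$, then
$\beta_j\ge\beta_{h(x)}>a_x$. So~\eqref{eq:rule} forces
$\beta_j\le\beta_{j-1}+b_x$, which is $b_j\le b_x$.
\end{proof}

We construct transfers by linear probing. Regard the positive integers
as slots, initially empty, with slot $j\le m$ standing for machine $j$.
To \emph{insert} a machine $x$ is to place it in the first empty slot
that is at least $h(x)$. For a non-empty set $X$ of machines, put
\[
 D(X)=\max_{\emptyset\ne Y\subseteq X}
 \Big(\min_{y\in Y}a_y+b(Y)\Big).
\]

\begin{lemma}
\label{lem:probe}
Insert the machines of a set $X$, once each, in any order. The set
$U(X)$ of filled slots does not depend on that order. Moreover:
\begin{enumerate}
\item[(i)] $U(X)\subseteq\{1,\dots,m\}$, and $U(X')\subseteq U(X)$ for
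$X'\subseteq X$;
\item[(ii)] $b(U(X))\le b(X)$;
\item[(iii)] $H_j\le D(X)$ for every $j\in U(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two consecutive insertions. If the two machines would take
different slots when inserted alone, they take those slots in either
order. If they would take the same slot, then in either order they fill
that slot and the next empty one. Exchanging consecutive insertions thus
preserves the filled set, which proves the first claim. Inserting $X'$
first shows that $U(X')\subseteq U(X)$.

Now insert $X$ in increasing order of index, and let $f(x)$ be the slot
taken by $x$. By induction $f(x)\le x$, because the earlier machines lie
in slots below $x$ and so slot $x$ is still empty. Hence $f:X\to U(X)$
is a bijection with $h(x)\le f(x)\le x$. This completes (i), and
Lemma~\ref{lem:basic}(ii) gives $b_{f(x)}\le b_x$, which proves (ii).

For (iii), let $s$ be the least integer such that the slots $s,\dots,j$
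are all filled, and let $Y=f^{-1}(\{s,\dots,j\})$. No machine has probed
past an empty slot, so every $z\in Y$ has $h(z)\ge s$. By
Lemma~\ref{lem:basic}(i), $a_z\ge\beta_{s-1}$ for all $z\in Y$. Let
$y=f^{-1}(j)$. Then
\[
 \beta_{j-1}+b_y=\beta_{s-1}+\sum_{i=s}^{j-1}b_i+b_y
 \le\min_{z\in Y}a_z+b(Y)\le D(X).
\]
Also $a_y\le D(X)$. Since $y\ge j$, inequality~\eqref{eq:rule} gives
$H_j\le D(X)$.
\end{proof}

When the machines carry work, we insert the most heavily loaded first.

\begin{lemma}
\label{lem:sorted}
Given a load on $S$, insert $S$ in non-increasing order of $w_x$, and
let $\pi(x)$ be the slot taken by $x$. Then $B_\pi\le B$, and
$w_xH_{\pi(x)}\le A+B$ for every $x\in S$.
\end{lemma}

\begin{proof}
For $t\ge0$, the set $X_t=\{x\in S:w_x>t\}$ is an initial segment of the
insertion order, so $\pi(X_t)=U(X_t)$. By Lemma~\ref{lem:probe}(ii),
\[
 B_\pi=\int_0^\infty b(U(X_t))\,dt\le\int_0^\infty b(X_t)\,dt=B.
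\]
Next fix $x$, and let $X$ consist of $x$ and the machines inserted
before it. Every $z\in X$ has $w_z\ge w_x$. Hence $a_z\le A/w_x$ and
$b(X)\le B/w_x$, so $D(X)\le(A+B)/w_x$. Now apply
Lemma~\ref{lem:probe}(iii).
\end{proof}

Some machines may land beyond slot $r$. The next lemma brings them back
into the prefix at a small total cost.

\begin{lemma}
\label{lem:fold}
Let $|S|\le r\le m$. There is an injection $\iota:U(S)\to\R_r$ that
fixes every slot of $U(S)\cap\R_r$ and has the following property.
Insert any subset $X\subseteq S$ in any order, let $\pi(x)$ be the slot
taken by $x$, and let $Y=\{x\in X:\pi(x)>r\}$. Then
$a_{\iota(\pi(x))}\le H_{\pi(x)}$ for all $x\in X$, and
\begin{equation}
 \sum_{y\in Y}b_{\iota(\pi(y))}\le a_x\qquad\text{for every }x\in Y.
\label{eq:fold}
\end{equation}
\end{lemma}

\begin{proof}
Call the slots of $\R_r\setminus U(S)$ \emph{holes}. Since
$|U(S)|\le r$, there are at least as many holes as slots in
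$U(S)\setminus\R_r$. Let $\iota$ send the latter to distinct holes. Then
$\iota(j)\le j$ for all $j\in U(S)$, so
$a_{\iota(j)}\le H_{\iota(j)}\le H_j$.

If $x\in Y$, all slots from $h(x)$ to $\pi(x)$ belong to
$U(X)\subseteq U(S)$. As $\pi(x)>r$, every hole is smaller than $h(x)$.
The left side of~\eqref{eq:fold} is a sum over distinct holes, so it is
at most $\beta_{h(x)-1}\le a_x$.
\end{proof}

\begin{theorem}
\label{thm:transfer}
For the balanced order and every $r\le m$, every load on at most $r$
machines has a transfer $\pi'$ into $\R_r$ with
\[
 A_{\pi'}\le A+B\qquad\text{and}\qquad B_{\pi'}\le A+B.
\]
\end{theorem}

\begin{proof}
Take $\pi$ from Lemma~\ref{lem:sorted} and $\iota$ from
Lemma~\ref{lem:fold}, and put $\pi'=\iota\circ\pi$. For every $x$ we
have $a_{\pi'(x)}w_x\le H_{\pi(x)}w_x\le A+B$.

The machines with $\pi(x)\le r$ contribute at most $B_\pi\le B$ to
$B_{\pi'}$. If there are others, let $x$ be the one with the largest
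$w_x$. By~\eqref{eq:fold}, they contribute at most $w_xa_x\le A$ in
total.
\end{proof}

\section{Algorithms and Complexity}
\label{sec:alg}

We now compute the balanced order and apply it to each class of jobs.
Algorithm~\ref{alg:order} keeps the machines that are fast enough to be
considered in a heap, and takes the cheapest of them at each step.

\begin{algorithm}[ht]
\footnotesize
\LinesNumbered
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The pairs $(a_i,b_i)$ of the $m$ machines}
\Output{A balanced order}
\BlankLine
$L\leftarrow$ the machines, sorted by non-decreasing $a_i$\;
$Q\leftarrow$ an empty heap, keyed by $b_i$\;
$\beta\leftarrow0$\;
\For{$j=1$ to $m$}{
 \While{$L\ne\emptyset$ and $(Q=\emptyset$ or
   $a_{\mathrm{first}(L)}<\beta+\min_{i\in Q}b_i)$}{
  move $\mathrm{first}(L)$ from $L$ to $Q$\;
 }
 remove from $Q$ a machine $y$ with least $b_y$\;
 put $y$ in position $j$\;
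 $\beta\leftarrow\beta+b_y$\;
}
\caption{Rank the machines without knowledge of the jobs}
\label{alg:order}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg:order} computes a balanced order with
$\mathcal{O}(m\log m)$ arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
Each machine enters and leaves the heap once, which gives the running
time. Call $\max\{a_x,\beta+b_x\}$ the score of an unranked machine $x$,
and let $\kappa$ be the least score. The value $\kappa$ never decreases
during the run. When a machine $z$ is moved to $Q$, all scores are at
least $a_z$: in $L$ by the sorting, and in $Q$ by the loop condition.
Thus every $z\in Q$ satisfies $a_z\le\kappa$.

When the inner loop stops, $\beta+b_y$ is at most every score in $Q$ by
the choice of $y$, and at most every score in $L$ by the loop condition.
So $y$ has score $\kappa$, as~\eqref{eq:rule} requires.
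\end{proof}

\subsection{Independent Jobs and Preemptive Jobs}
\label{sec:indep}

\begin{theorem}
\label{thm:two}
The balanced order has ratio $2$ for independent jobs, whether
divisible, non-divisible, or non-divisible with incompatibilities. It
also has ratio $2$ for preemptive jobs with precedence constraints.
\end{theorem}

\begin{proof}
A schedule of independent jobs on at most $r$ machines defines a load
whose energy is at most that of the schedule. Transfer it into $\R_r$ by
Theorem~\ref{thm:transfer}, and run the work of each machine without
gaps. The energy at most doubles. No job is split further, and jobs on
different machines remain on different machines.

For a preemptive schedule, cut time into finitely many slices in each of
which the assignment of jobs to machines is constant. Discard the slices
in which nothing runs. The work done in a remaining slice is a load
whose energy is exactly the energy used in that slice. Transfer each of
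these loads into $\R_r$, and execute the transferred slices one after
another in their original order. Each job still runs on one machine at a
time, and the precedence constraints are kept. The energy of each slice
at most doubles.
\end{proof}

\begin{remark}
A set of $n$ non-divisible jobs uses at most $n$ machines. For
independent jobs, $\R_n$ is therefore within a factor of $2$ of the
whole system. In the preemptive case the proof only needs at most $r$
machines to be working at any one time. So $\R_r$ is within a factor of
$2$ of the whole system whenever the precedence constraints have width
at most $r$.
\end{remark}

\subsection{Non-divisible Jobs with Precedence Constraints}
\label{sec:prec}

The slicing argument now fails, since a long job must keep its machine
while shorter jobs come and go. We will let long jobs choose their slots
first. This calls for a bound on insertion in an arbitrary order.

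\begin{lemma}
\label{lem:any}
Insert a set $X$ in any order, let $\pi(x)$ be the slot taken by $x$,
and put $\Lambda=\prod_{x\in X}(1+d_x)$. Then
\[
 H_{\pi(x)}\le\Lambda a_x\quad\text{for all }x\in X,
 \qquad\text{and}\qquad
 \sum_{x\in X}\frac{b_{\pi(x)}}{a_x}\le\Lambda-1.
\]
\end{lemma}

\begin{proof}
We split $X$ into groups that do not interfere with each other. For a
group $G$, write
\[
 \alpha_G=\min_{z\in G}a_z,\qquad \tau_G=\alpha_G+b(G),\qquad
 \Lambda_G=\prod_{z\in G}(1+d_z).
\]
Scan $X$ by non-decreasing $a_z$. Machine $z$ joins the current group
$G$ if $a_z\le\tau_G$ at that moment, and otherwise starts a new group.
The final intervals $[\alpha_G,\tau_G]$ are pairwise disjoint. A group
consisting of $z$ alone has $\tau_G=\alpha_G(1+d_z)$. When $z$ joins a
group, $\tau_G$ grows by $d_za_z\le d_z\tau_G$. Hence
\begin{equation}
 \tau_G\le\alpha_G\Lambda_G.
\label{eq:group}
\end{equation}

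Let $\emptyset\ne Y\subseteq G$, and let $z$ be the first member of $Y$
in the scan. Then $a_z$ is at most $\alpha_G$ plus the sum of $b$ over
the members of $G$ scanned before $z$. So $a_z+b(Y)\le\tau_G$, which
shows that $D(G)\le\tau_G$. By Lemma~\ref{lem:probe}(iii), every
$j\in U(G)$ has $H_j\le\tau_G$. Every such $j$ is at least $h(z)$ for
some $z\in G$, so Lemma~\ref{lem:basic} also gives
$H_j\ge a_z\ge\alpha_G$. The sets $U(G)$ are therefore pairwise
disjoint.

When $G$ is inserted by itself, its members probe only slots of $U(G)$.
By induction on the insertions, each $x\in G$ thus takes the same slot
whether or not the other groups are present. In particular
$\pi(G)=U(G)$. For $x\in G$, inequality~\eqref{eq:group} now gives
$H_{\pi(x)}\le\tau_G\le\Lambda a_x$. With Lemma~\ref{lem:probe}(ii) it
also gives
\[
 \sum_{x\in G}\frac{b_{\pi(x)}}{a_x}\le\frac{b(G)}{\alpha_G}
 \le\Lambda_G-1.
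\]
Finally, $\sum_G(\Lambda_G-1)\le\prod_G\Lambda_G-1=\Lambda-1$.
\end{proof}

The product $\Lambda$ can be exponential in the power drawn by $X$. We
control it by first limiting the power of the schedule.

\begin{lemma}
\label{lem:cap}
Consider a schedule of non-divisible jobs with precedence constraints,
with makespan $A$ and energy $A+B$. There is a schedule that keeps every
job on its machine, has makespan at most $A+B$, and in which every set
$X$ of simultaneously working machines satisfies
\begin{equation}
 \prod_{x\in X}(1+d_x)\le1+e\sum_{x\in X}d_x.
\label{eq:cap}
\end{equation}
\end{lemma}

\begin{proof}
Add to the precedence constraints the order in which the given schedule
runs the jobs of each machine. Every chain of the enlarged relation has
total duration at most $A$. Call a job ready if it has not started and
all its predecessors in this relation have ended; its machine is then
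free. At time $0$ and after each completion, start ready jobs one at a
time for as long as the sum of $d_x$ over the working machines is less
than $1$.

Form a chain by taking the job that ends last, then its predecessor that
ends last, and so on. At any time before the end when no job of this
chain runs, one of them is ready, so the sum of $d_x$ is at least $1$.
The integral of that sum over time is $B$, so these times have total
length at most $B$. The makespan is thus at most $A+B$.

Let $X\ne\emptyset$ be a set of simultaneously working machines, and let
$y\in X$ be the one whose job was started last. The others were all
working when that job was started, so
$s=\sum_{x\in X\setminus\{y\}}d_x<1$. By convexity of the exponential,
\[
 \prod_{x\in X}(1+d_x)\le e^s(1+d_y)\le1+(e-1)s+e\,d_y,
\]
which gives~\eqref{eq:cap}.
\end{proof}

\begin{theorem}
\label{thm:prec}
Let non-divisible jobs with precedence constraints have a schedule on at
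most $r\le m$ machines with makespan $A$ and energy $A+B$. Then they
have a schedule on the first $r$ machines of the balanced order with
energy at most $8A+(8+4e)B$. In particular, the balanced order has ratio
$8+4e<19$ for this class.
\end{theorem}

\begin{proof}
Let $S$ be the set of machines used, and replace the schedule by that of
Lemma~\ref{lem:cap}. Its makespan is some $T_1\le A+B$. Job $p$ runs on
a machine $x_p\in S$ during a half-open interval of length
$\ell_p=\psi_pa_{x_p}$.

\emph{Step 1: arranging the jobs in a forest.}
Inside the interval of $p$, choose a \emph{window}
$I_p=[k2^t,(k+1)2^t)$, with $k$ and $t$ integers, such that
\begin{equation}
 \ell_p/4<|I_p|\le\ell_p/2.
\label{eq:window}
\end{equation}
This is possible because any interval of length at least $2^{t+1}$
contains such a window of length $2^t$. Any two windows are nested or
disjoint. List the jobs by non-increasing window length, and call $p'$
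an ancestor of $p$ if $p'$ is earlier in the list and
$I_{p'}\supseteq I_p$. This defines a forest. Two jobs of which neither
is an ancestor of the other have disjoint windows.

For a time $u$, the set $\cP_u=\{p:u\in I_p\}$ is empty or is a path
descending from a root. Its jobs all run at time $u$, so their machines
$x_p$ are distinct. Put $\Lambda(u)=\prod_{p\in\cP_u}(1+d_{x_p})$.
By~\eqref{eq:cap} and~\eqref{eq:window},
\begin{equation}
 \int_0^{T_1}\Lambda(u)\,du\le T_1+e\sum_p d_{x_p}|I_p|
 \le A+B+\frac e2B.
\label{eq:integral}
\end{equation}

\emph{Step 2: choosing machines.}
For a job $p$, start with empty slots and insert the machines $x_{p'}$
of the jobs $p'$ on the path from the root to $p$, in that order. Let
$j_p$ be the slot taken by $x_p$. It lies in $U(S)$ by
Lemma~\ref{lem:probe}(i). Assign $p$ to the machine
$y_p=\iota(j_p)\in\R_r$, where $\iota$ is the injection of
Lemma~\ref{lem:fold} for $S$.

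Along any path from a root, the slots $j_p$ are the outcome of a single
sequence of insertions. The machines $y_p$ on the path are therefore
distinct. Applying Lemmas~\ref{lem:any} and~\ref{lem:fold} to the path
$\cP_u$ gives
\begin{equation}
 a_{y_p}\le\Lambda(u)\,a_{x_p}\quad(p\in\cP_u),\qquad
 \sum_{p\in\cP_u}\frac{b_{y_p}}{a_{x_p}}\le\Lambda(u).
\label{eq:point}
\end{equation}
In the sum, the jobs with $j_p\le r$ contribute at most $\Lambda(u)-1$.
The others contribute at most $1$, by~\eqref{eq:fold} applied to the one
with the least $a_{x_p}$.

\emph{Step 3: choosing start times.}
The new duration of $p$ is $\ell'_p=\psi_pa_{y_p}$. Working up from the
leaves, give $p$ a block of time of length
\[
 L_p=\max\Big\{\ell'_p,\ \sum_{p'\text{ child of }p}L_{p'}\Big\}.
\]
Place the blocks of the roots consecutively from time $0$, in the
left-to-right order of their windows. Inside the block of $p$, place the
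blocks of its children in the same way. Start each job at the beginning
of its block.

Two jobs with disjoint windows receive disjoint blocks, in the same
order as their windows. If $p$ must precede $p'$, then $I_p$ lies
entirely before $I_{p'}$, so the constraint is met. Two jobs that
overlap in the new schedule lie on a common path, and so use different
machines. The schedule is feasible.

\emph{Step 4: bounding the energy.}
By~\eqref{eq:window} and~\eqref{eq:point},
$\ell'_p\le4|I_p|\Lambda(u)$ for every $u\in I_p$. Hence
$\ell'_p\le4\int_{I_p}\Lambda$. The windows of the children of $p$ are
disjoint subsets of $I_p$, so induction gives
$L_p\le4\int_{I_p}\Lambda$. The new makespan is thus at most
$4\int_0^{T_1}\Lambda$. The rest of the energy is
\[
 \sum_p\psi_pb_{y_p}=\sum_p\ell_p\frac{b_{y_p}}{a_{x_p}}
 \le4\int_0^{T_1}\sum_{p\in\cP_u}\frac{b_{y_p}}{a_{x_p}}\,du
 \le4\int_0^{T_1}\Lambda(u)\,du.
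\]
Adding the two bounds and using~\eqref{eq:integral} gives
$8A+(8+4e)B$.
\end{proof}

\subsection{Larger Working Sets}
\label{sec:larger}

We next show that a longer prefix brings the ratio as close to $1$ as
desired. The length needed is a multiple of $r$ that depends neither on
$m$ nor on the speeds and powers.

\begin{lemma}
\label{lem:core}
For all integers $q,r\ge1$ there is a set $Q_r$ of at most $(2q+1)r$
machines with the following property. Every load on at most $r$ machines
has a transfer into $Q_r$ of energy at most $(1+2/q)(A+B)$.
\end{lemma}

\begin{proof}
Index the machines in the balanced order of the auxiliary system with
pairs $(a_i,b_i/q)$. In this proof $\beta_j$, $H_j$ and $h$ refer to
that system, so $\beta_j=(b_1+\dots+b_j)/q$. Put $k=(q+1)r$. If
$m\le k$, let $Q_r$ contain all machines.

Otherwise, let $b^*$ be the $r$th smallest of $b_1,\dots,b_k$. If
$b^*>0$, divide $[0,b^*)$ into $q$ half-open intervals of equal length.
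For each interval, select the $r$ fastest machines $x>k$ whose $b_x$
lies in it, or all such machines if there are fewer than $r$. Let $Q_r$
consist of the machines $1,\dots,k$ and the selected machines. Then
$|Q_r|\le(2q+1)r$.

We claim that each $x\notin Q_r$ has $r$ distinct \emph{substitutes}
$y\in Q_r$ with
\begin{equation}
 a_y\le H_x,\qquad b_y\le b_x+\frac{a_x}{qr}.
\label{eq:sub}
\end{equation}

Case 1: $b_x\ge b^*$. Take the $r$ machines $y\le k$ with the least
$b_y$. They satisfy $b_y\le b^*\le b_x$ and $a_y\le H_y\le H_x$.

Case 2: $b_x<b^*$. More than $qr$ indices $j\le k$ have $b_j\ge b^*$.
The last of them satisfies $\beta_j\ge rb^*$. Since $j<x$ and $b_j>b_x$,
Lemma~\ref{lem:basic}(ii) gives $j<h(x)$, and then
Lemma~\ref{lem:basic}(i) gives $\beta_j\le a_x$. Hence $b^*\le a_x/r$.
As $x$ was not selected, $r$ machines were selected from its interval.
They satisfy $a_y\le a_x\le H_x$ and $b_y\le b_x+b^*/q$. This proves the
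claim.

Now take a load on at most $r$ machines, and put $A'=A+B/q$.
Lemma~\ref{lem:sorted}, applied to the auxiliary system, gives a
transfer $\pi$ with $B_\pi\le B$ and $w_xH_{\pi(x)}\le A'$ for all $x$.
For each $x$ with $\pi(x)\notin Q_r$ in turn, move the work $w_x$ to an
unoccupied substitute of $\pi(x)$. There is one, since at most $r-1$
other machines are occupied. By~\eqref{eq:sub}, the makespan stays at
most $A'$, and each move adds at most
$w_xa_{\pi(x)}/(qr)\le A'/(qr)$ to $B_\pi$. The final energy is at most
\[
 \Big(1+\frac1q\Big)A'+B
 =\Big(1+\frac1q\Big)A+\Big(1+\frac1q+\frac1{q^2}\Big)B
 \le\Big(1+\frac2q\Big)(A+B).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:larger}
For every system and every integer $K\ge1$ there is an order, depending
only on the machines and on $K$, such that
\[
 E(\R_{Kr},\cP)\le\Big(1+\frac{48}K\Big)E^*_r(\cP)
\]
for every $r\le m$ and every $\cP$ in the classes of
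Theorem~\ref{thm:two}.
\end{theorem}

\begin{proof}
For $K<12$, use Theorem~\ref{thm:two}. Otherwise put
$q=\lfloor K/12\rfloor\ge K/24$. List the sets $Q_1,Q_2,Q_4,Q_8,\dots$
of Lemma~\ref{lem:core} one after another, omitting repeated machines.
Every machine eventually appears. Given $r$, let $r'$ be the power of
two with $r\le r'<2r$. The set $Q_{r'}$ lies within the first
\[
 (2q+1)(2r'-1)\le12qr\le Kr
\]
positions. So every load on at most $r$ machines has a transfer into
$\R_{Kr}$ that multiplies its energy by at most $1+2/q\le1+48/K$. The
proof of Theorem~\ref{thm:two} turns these transfers into schedules.
\end{proof}

\section{Precedence of Machines: Incompatible Demands}
\label{sec:lower}

A single job may call for a fast and expensive machine, while many jobs
call for slow and cheap ones. One order cannot meet both demands
exactly. The bounds below apply to every order, including orders chosen
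with unlimited computation.

\begin{theorem}
\label{thm:lower}
For each of the following classes, and each $\rho$ below the stated
value, there is a system in which no order has ratio $\rho$:
\begin{enumerate}
\item[(a)] $3/2$, for independent jobs that are divisible or preemptive;
\item[(b)] $1+1/\sqrt2$, for independent non-divisible jobs;
\item[(c)] $2$, for independent non-divisible jobs with
incompatibilities.
\end{enumerate}
In each case it suffices to test $\R_r$ on $r$ jobs of weight $1$.
\end{theorem}

\begin{proof}
Throughout, $\R_r$ is tested on $r$ jobs of weight $1$, and
$\delta=1/N$ for an integer $N\ge10$ that tends to infinity.

(a) Take one machine $F=(\delta,\frac12-\delta)$ and three machines
$(1,0)$. If $F$ is not first, then $r=1$ gives ratio $2$. If $F$ is
first, take $r=3$, for which $E^*_3\le1$. A schedule on $\R_3$ that
gives work $w$ to $F$ has energy at least
\[
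 \frac{3-w}2+\Big(\frac12-\delta\Big)w\ge\frac32-3\delta.
\]

(b) Put $c=2-\sqrt2$, so that $1/c=1+1/\sqrt2$. Take one machine
$F=(\delta,c)$, together with $3N$ \emph{medium} machines $(1,\delta)$
and $3N$ \emph{slow} machines $(\sqrt2,0)$. For $r\le3N$,
\[
 E^*_r\le y_r:=\min\{1+r\delta,\ \sqrt2\}.
\]
If $F$ is not first, then $r=1$ gives a ratio of at least
$1/(c+\delta)$. Assume that $F$ is first. Every job that is not on a
slow machine adds at least $\delta$ to $B$. So if $\R_{3N}$ has no slow
machine, then $r=3N$ gives a ratio of at least $3/\sqrt2>2$. Otherwise,
let $r\ge3$ be the least index such that $\R_r$ has a slow machine.

Case 1: $r=3$. If $F$ gets three jobs, the energy is at least $3c$. If
$F$ gets two, it is at least $2c+1$. If another machine gets two or
more, it is at least $2$. If each machine gets one, it is at least
$\sqrt2+c=2$. The least of these values is $3c$, so the ratio is at
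least $3c/(1+3\delta)$. This tends to $3c>1.75$.

Case 2: $r\ge4$. Now $\R_r$ consists of $F$, of $r-2$ medium machines,
and of one slow machine. We claim that every schedule on $\R_r$ has
energy at least $2+(r-2)\delta$. If the slow machine gets $s\ge2$ jobs,
the energy is at least $\sqrt2\,s+(r-s)\delta$, which is enough. If it
gets at most one, then one of the following occurs.
\begin{itemize}
\item A medium machine gets two or more jobs. The energy is at least
$2+(r-1)\delta$.
\item Every machine gets one job. The energy is
$\sqrt2+c+(r-2)\delta=2+(r-2)\delta$.
\item $F$ gets two or more jobs, but not all. The energy is at least
$1+2c+(r-3)\delta$, and $2c-1\ge\delta$.
\item $F$ gets all the jobs. The energy is at least $4c+(r-4)\delta$,
and $4c-2\ge2\delta$.
\end{itemize}
This proves the claim. Since $2+(r-2)\delta\ge y_r+1-2\delta$ and
$y_r\le\sqrt2$, the ratio is at least $1+(1-2\delta)/\sqrt2$.

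(c) Take $2N$ machines $(1,1)$ and $2N$ slow machines $(N,0)$, and make
the jobs pairwise incompatible. Each machine of $\R_r$ must then get
exactly one job. For $r\le2N$ we have $E^*_r\le y:=\min\{r+1,N\}$. If
$\R_{2N}$ has no slow machine, then $r=2N$ gives a ratio of at least
$(2N+1)/N$. Otherwise, let $r$ be the position of the first slow
machine. The energy on $\R_r$ is $N+r-1\ge y+N-2$, so the ratio is at
least $2-2/N$.
\end{proof}

The last bound shows that the dependence on $K$ in
Theorem~\ref{thm:larger} has the right order of magnitude.

\begin{theorem}
\label{thm:lowerK}
For every integer $K\ge1$ there is a system with the following property.
For any set $R$ of $2K$ machines, there is a set $\cP$ of two
independent non-divisible jobs with
\[
 E(R,\cP)\ge\Big(1+\frac1{8K+4}\Big)E^*_2(\cP).
\]
\end{theorem}

\begin{proof}
Put $n=2K+1$. Let machine $0$ be $(1,0)$, and for $1\le i\le n$ let
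\[
 a_i=1+\frac in,\qquad b_i=\frac12-\frac i{2n}.
\]
The set $R$ misses some machine $i\ge1$. Take a large job of weight
$a_i$ and a small job of weight $1$. Running the large job on machine
$0$ and the small job on machine $i$ uses energy
\[
 E_0=a_i+b_i=\frac32+\frac i{2n}\le2.
\]

Consider any schedule that avoids machine $i$. The large job takes time
at least $a_i$ wherever it runs. If the small job is on a machine
$j\ge1$, the energy is thus at least $\max\{a_i,a_j\}+b_j$. This is at
least $E_0+1/(2n)$, both when $j<i$ and when $j>i$. If both jobs are on
machine $0$, the energy is $a_i+1\ge E_0+1/2$. Finally, if the large job
is on a machine $j\ge1$, the energy is at least
\[
 a_i(a_j+b_j)\ge\tfrac32a_i\ge E_0+1/n.
\]
In every case the ratio to $E_0$ is at least $1+1/(4n)$.
\end{proof}

\begin{corollary}
For independent non-divisible jobs with incompatibilities, the best
ratio that an order can guarantee is exactly $2$, and the balanced order
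attains it. For independent non-divisible jobs, with or without
incompatibilities, the best ratio of the first $Kr$ machines to the best
$r$ machines is $1+\Theta(1/K)$ when the order may depend on $K$.
\end{corollary}

Without incompatibilities, and with prefixes of length $r$, the best
ratio lies between $3/2$ and $2$ for divisible or preemptive jobs. It
lies between $1+1/\sqrt2$ and $2$ for independent non-divisible jobs,
and between $1+1/\sqrt2$ and $8+4e$ for non-divisible jobs with
precedence constraints. We leave these exact values open.
Theorem~\ref{thm:lower}(c) shows that any improvement on $2$ must go
beyond transfers, by merging or splitting the work of different
machines.

\begin{thebibliography}{99}

\bibitem{AR} P.~Agrawal and S.~Rao. Energy-efficient scheduling:
classification, bounds, and algorithms. arXiv:1609.06430, 2016.

\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm
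for the generalized assignment problem. \emph{Mathematical Programming}
62, 1993.

\bibitem{KLS} S.~Khuller, J.~Li, and B.~Saha. Energy efficient
scheduling via partial shutdown. In \emph{Proc.\ SODA}, 2010.

\bibitem{KL} I.~Kones and A.~Levin. A unified framework for designing
EPTAS's for load balancing on parallel machines. arXiv:1802.09828, 2018.

\bibitem{SZ} C.~Stein and M.~Zhong. Scheduling when you do not know the
number of machines. \emph{ACM Transactions on Algorithms} 16, 2020.

\bibitem{Eberle} F.~Eberle, R.~Hoeksma, N.~Megow, L.~N\"olke,
K.~Schewior, and B.~Simon. Speed-robust scheduling: sand, bricks, and
rocks. \emph{Mathematical Programming} 197, 2023.

\bibitem{MP} R.~R. Mettu and C.~G. Plaxton. The online median problem.
\emph{SIAM Journal on Computing} 32, 2003.

\bibitem{Lin} G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson.
A general approach for incremental approximation and hierarchical
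clustering. \emph{SIAM Journal on Computing} 39, 2010.

\bibitem{BDGH} A.~Bernstein, Y.~Disser, M.~Gro{\ss}, and S.~Himburg.
General bounds for incremental maximization. \emph{Mathematical
Programming} 191, 2022.

\bibitem{DKSW} Y.~Disser, M.~Klimm, K.~Schewior, and D.~Weckbecker.
Incremental maximization via continuization. arXiv:2305.01310, 2023.

\bibitem{Bien} M.~Bienkowski, J.~Blikstad, J.~Byrka, M.~Costa,
Y.~Disser, and A.~Lutz. Incremental submodular maximization: better than
greedy. arXiv:2606.28558, 2026.

\bibitem{KMRS} A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D.
Sleator. Competitive snoopy caching. \emph{Algorithmica} 3, 1988.

\bibitem{ISG} S.~Irani, S.~Shukla, and R.~Gupta. Online strategies for
dynamic power management in systems with multiple power-saving states.
\emph{ACM Transactions on Embedded Computing Systems} 2, 2003.

\bibitem{AQ} S.~Albers and J.~Quedenfeld. Algorithms for energy
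conservation in heterogeneous data centers. arXiv:2107.14672, 2021.

\bibitem{Knuth} D.~E. Knuth. \emph{The Art of Computer Programming,
Volume 3: Sorting and Searching}, 2nd edition. Addison-Wesley, 1998.

\bibitem{Graham} R.~L. Graham. Bounds for certain multiprocessing
anomalies. \emph{Bell System Technical Journal} 45, 1966.

\bibitem{GG} M.~R. Garey and R.~L. Graham. Bounds for multiprocessor
scheduling with resource constraints. \emph{SIAM Journal on Computing}
4, 1975.

\bibitem{Bender} M.~A. Bender, M.~Farach-Colton, S.~P. Fekete, J.~T.
Fineman, and S.~Gilbert. Reallocation problems in scheduling.
\emph{Algorithmica} 73, 2015.

\end{thebibliography}

\end{document}
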